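# Noise-Robust Convergence of Iterated Diffusion Bridge Mixtures on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger bridge connects two probability measures while deviating least, in Kullback-Leibler (KL) divergence, from a reference diffusion. The iterated diffusion bridge mixture (IDBM) procedure is known to converge to it, but the available rates require strong noise and a form of log-concavity, or special marginals. We prove that none of this is needed on the real line. For all marginals of finite variance, all initial couplings and all noise levels $\sigma$, the KL error after $n$ iterations is $\widetilde O(n^{-1/2})$ following a polylogarithmic burn-in. The variances and $1/\sigma$ enter only through logarithms. The proof rests on a quantitative form of Jamison's theorem: a one-dimensional diffusion whose bridges are close to those of the reference is close to the Schrödinger bridge. Examples show that the rate cannot be made geometric, that the theorem fails in the plane, and that iterative proportional fitting can need order $\sigma^{-2}$ iterations in the same setting.

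## 1. Introduction

Many sampling methods move one probability measure $\Gamma$ onto another, $\Upsilon$, along a learned diffusion. The Schrödinger bridge is a canonical choice of such a diffusion. For the reference process $\sigma W_t$, its endpoints solve an entropic optimal transport problem with regularization proportional to $\sigma^2$. Couplings close to optimal transport therefore require a small $\sigma$, and this is where iterative solvers tend to slow down.

The IDBM procedure of Peluchetti (2023), introduced independently by Shi et al. (2023) as iterative Markovian fitting, alternates two steps. It joins the pairs of a coupling by reference bridges, and it replaces the resulting mixture by a diffusion with the same marginals. Theorem 2 of Peluchetti (2023) states that the iterates converge in law and that their KL divergence to the solution does not increase. It assumes a finite initial divergence and the validity of Girsanov's theorem at each iteration. That work asks for non-asymptotic bounds that would tell when IDBM is preferable to iterative proportional fitting (IPF). It also finds that, for one-dimensional Gaussian marginals, IDBM does not deteriorate as $\sigma\to0$.

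### 1.1 Our Contributions

We show that, up to logarithms, this robustness holds for all one-dimensional marginals of finite variance. For the reference $\sigma W_t$ on $[0,\tau]$, put $\beta=(\operatorname{Var}\Gamma+\operatorname{Var}\Upsilon)/(\sigma^2\tau)$. Our main result, Theorem 3, implies that the KL error is at most $\eta\in(0,1)$ after

$$K\,\eta^{-2}\log^{24}\big((2+\beta)/\eta\big)$$

iterations, where $K$ is an absolute constant. The marginals may be multimodal, discrete or heavy-tailed. The initial coupling is arbitrary, and no Girsanov hypothesis is made. To our knowledge, this is the first bound for the procedure that is polylogarithmic in the noise level for general marginals.

The rate follows from a stability inequality, Theorem 2, which does not refer to the algorithm.

### 1.2 Structure of the Paper

Section 2 fixes the problem, Section 3 states the results, and Section 4 transfers them to other reference dynamics. Section 5 reviews earlier work, Section 6 treats examples, and Section 7 lists what remains open. The proofs of the results of Section 3 are in Appendix A.

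### 1.3 Notation and Preliminaries

Paths are continuous, real-valued and defined on $[0,1]$, unless stated otherwise. For a path law $P$, we write $P_t$ and $P_{0,1}$ for its marginals and $P_x$ for its conditioning on $X_0=x$. The Brownian bridge from $x$ to $y$ has law $W^{xy}$.

We write $D$ for the KL divergence and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance of finite measures. For probability measures, $H^2\le D$ and $\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Qe^F$. We use four further known facts.

* **(F1)** Let $P$ be the law of a solution of $dX_t=b(X_t,t)dt+dW_t$ in $\mathbb R^d$ with $\int_0^T|b|^2dt<\infty$ a.s. On $[0,T]$, its density with respect to Brownian motion with the same initial law is $\exp(\int b\,dX-\frac12\int|b|^2dt)$ on $\{\int|b|^2dt<\infty\}$, and zero elsewhere (Liptser and Shiryaev, 1977, Section 7.2).
* **(F2)** If $Q$ is the law of an Itô process with unit diffusion coefficient and $D(P\|Q)<\infty$, then under $P$ the drift changes by an adapted process $u$ with $\frac12\mathbb E_P\int|u_t|^2dt\le D(P\|Q)$ (Léonard, 2012).
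* **(F3)** If $dX_t=v_tdt+dW_t$ and $\mathbb E\int_0^1|v_t|dt<\infty$, then the equation with drift $\mathbb E[v_t\mid X_t=z]$ has a weak solution with the same one-time marginals as $X$ (Brunick and Shreve, 2013, Corollary 3.7).
* **(F4)** Among the couplings of two laws on $\mathbb R$, the quantile coupling minimizes $\mathbb E\Phi(X-Y)$ for every convex even $\Phi\ge0$ (Villani, 2003, Section 2.2).

## 2. Schrödinger Bridge Problems

Let $\Gamma,\Upsilon$ be probability measures on $\mathbb R$ with $\beta:=\operatorname{Var}\Gamma+\operatorname{Var}\Upsilon<\infty$. The reference $R$ solves
$$dX_t=\mu_R(X_t)dt+dW_t,$$
where $\mu_R$ is $C^1$ and $\mu_R,\mu_R'$ are bounded. The letter $K$ denotes constants that may change from line to line and depend only on these two bounds. For $\mu_R=0$ they are absolute.

Put $V=(\mu_R^2+\mu_R')/2$. By the formulas of Girsanov and Itô, the bridges of $R$ are
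$$R^{xy}=Z(x,y)^{-1}e^{-\int_0^1V(X_t)dt}\,W^{xy},\tag{1}$$
where the normalization $Z$ is continuous and $|\log Z|\le K$. Up to a factor in $x$ and a factor in $y$, the transition density of $R$ over $[0,1]$ is $e^{xy}Z(x,y)$.

Minus the logarithm of this transition density is bounded below and $\Gamma\otimes\Upsilon$-integrable. Hence (Nutz, 2022, Section 4) there is a unique coupling $S$ of $\Gamma$ and $\Upsilon$ whose density with respect to $\Gamma\otimes\Upsilon$ has the form
$$s(x,y)=e^{a^*(x)+b^*(y)+xy}Z(x,y),\qquad a^*\in L^1(\Gamma),\ b^*\in L^1(\Upsilon).\tag{2}$$

For a coupling $C$, let $\Pi(C)=\int R^{xy}\,C(dx,dy)$. The Schrödinger bridge is $S^*=\Pi(S)$. It minimizes $D(\cdot\|R)$ under the two marginal constraints whenever the minimum is finite. The definition through (2) also covers singular marginals.

## 3. Diffusion Bridge Mixture Transport

### 3.1 The IDBM Procedure

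We call a path law a *regular diffusion* if it solves $dX_t=b(X_t,t)dt+dW_t$ on $[0,1)$ for a Borel function $b$ with $\mathbb E\int_0^Tb(X_t,t)^2dt<\infty$ for all $T<1$.

Let $v_t$ be the drift of the bridge $R^{X_0X_1}$. The diffusion $M(C)$ starts from $\Gamma$ and has drift $b(z,t)=\mathbb E_{\Pi(C)}[v_t\mid X_t=z]$. Given a coupling $C^{(0)}$, the IDBM iterates are
$$\Pi^{(i)}=\Pi(C^{(i-1)}),\qquad M^{(i)}=M(C^{(i-1)}),\qquad C^{(i)}=M^{(i)}_{0,1}.$$

The first inequality below is due to Peluchetti (2023). We check that it needs no further hypothesis in our setting.

**Proposition 1 (Well-posedness and descent).** *$S^*$ is a regular diffusion. For every coupling $C$ there is a unique regular diffusion $M(C)$ as above. It has the one-time marginals of $\Pi(C)$, and*
$$D(M(C)\|S^*)\le D(C\|S),\qquad D(M_{0,1}(C)\|S)\le K(1+\beta).$$

Define the error $\Delta_i=D(C^{(i)}\|S)$ and the *bridge defect* $\zeta_i=D(M^{(i)}\|\Pi^{(i+1)})$. The chain rule and Proposition 1 give
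$$\Delta_i+\zeta_i=D(M^{(i)}\|S^*)\le\Delta_{i-1}.\tag{3}$$

### 3.2 Nearly Reciprocal Diffusions

Jamison (1974) showed that a Markov law with the bridges of $R$ is a Schrödinger bridge. By (3), a rate for IDBM follows from a stable version of this statement.

**Theorem 2 (Stability).** *Let $M$ be a regular diffusion on $\mathbb R$ from $\Gamma$ to $\Upsilon$. Put $C=M_{0,1}$ and $\zeta=D(M\|\Pi(C))$. For every $r\ge3+\beta$, with $L=\log r$,*
$$D(C\|S)\le KL^8(\zeta+1/r)^{1/3}+KL\zeta .$$

The proof uses twice that two paths on the line must meet in order to change order. First, this confines $C$ to a thin band around the quantile coupling. Second, it forces any two conditional laws $C(dy\mid x)$ and $C(dy\mid x')$ to be related nearly as in (2). We glue these pairwise relations into global potentials. The band can be very long, but only $O(L^3)$ relations interact at any one place, so their errors do not accumulate along it.

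### 3.3 Convergence Rate

**Theorem 3 (IDBM rate).** *Let $\Gamma,\Upsilon$ be probability measures on $\mathbb R$ with finite variances, and let $C^{(0)}$ be any coupling of them. For every $n\ge1$, with $L=\log(2+n+\beta)$,*
$$D(M^{(n+1)}\|S^*)\le D(\Pi^{(n+1)}\|S^*)=\Delta_n\le\frac{KL^{12}}{\sqrt n}+K(1+\beta)e^{-n/(KL)}.$$

We add three comments.

(i) The second term is dominated by the first once $n\ge K'\log^2(2+\beta)$, for a constant $K'$ of the same kind as $K$.

(ii) The bound is uniform in $C^{(0)}$. It covers deterministic pairings of continuous marginals, for which $\Delta_0=\infty$.

(iii) The exponent of $n$ does not depend on the tails of the marginals, on their modes, or on the noise.

## 4. Reference SDE Class

The maps $\Pi$ and $M$, the bridge $S^*$ and the KL divergence are compatible with deterministic time changes and with multiplication of paths by a smooth positive function of time. Consider $dX_t=-\alpha X_tdt+\sigma dW_t$ on $[0,\tau]$, and let $\nu_t=\sigma^2\int_0^te^{2\alpha u}du$. On the clock $\nu_t/\nu_\tau$, the process $e^{\alpha t}X_t/\sqrt{\nu_\tau}$ is a standard Brownian motion. Theorem 3 therefore holds for this reference with an absolute $K$ and
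$$\beta=(\operatorname{Var}\Gamma+e^{2\alpha\tau}\operatorname{Var}\Upsilon)/\nu_\tau .$$
A further time change covers the noise schedules of Peluchetti (2023, Section 4). The case $\alpha=0$ gives the iteration count of Section 1.1.

## 5. Additional Related Literature

Shi et al. (2023) state convergence in KL divergence, without a rate. The closest quantitative work is Gentiloni Silveri et al. (2025). They prove exponential convergence in any dimension for strongly or weakly log-concave marginals, provided the time horizon is large enough, and they leave other horizons open. For a Brownian reference, a long horizon is the same as strong noise. Where their theorem applies, it decays faster in $n$ than ours.

Kholkin et al. (2026) obtain contraction estimates for Gaussian marginals. Sokolov and Korotin (2025) prove a geometric rate in discrete time on finite state spaces, which degenerates with the smallest bridge probability. For IPF, Ghosal and Nutz (2025) prove the rate $O(1/n)$ for sub-Gaussian marginals, with constants that depend on the regularization.

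The noiseless counterpart of IDBM is the rectified flow, which yields the quantile coupling on the line when its ODE is well posed (Liu et al., 2022). This suggests robustness, but gives no KL bound at positive noise. In higher dimensions the rectified flow has non-optimal fixed points (Liu, 2022; Hertrich et al., 2025), and our planar example uses the same mechanism of separated paths.

Several of our tools are borrowed. The exchange of paths at a meeting time is due to Karlin and McGregor (1959). The balancing constant in Lemma 8 is the Metropolis form of the acceptance ratio of Bennett (1976). Lemma 7 is a Whitney-type decomposition.

## 6. Applications

In this section $\mu_R=0$. Proposition 1 and (3) then hold in $\mathbb R^d$ with the same proofs, with $K$ depending on $d$.

### 6.1 Product Transports

Let $\Gamma$ and $\Upsilon$ be product measures on $\mathbb R^d$, and let $C^{(0)}=\Gamma\otimes\Upsilon$. All iterates and $S^*$ are products over the coordinates. The bound of Theorem 3, multiplied by $d$, therefore holds.

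### 6.2 Two-Point Transports

We show that neither the polynomial form of the rate nor the restriction to $d=1$ can be removed.

Let $\Gamma$ live on $\{0,x\}$ and $\Upsilon$ on $\{0,y\}$. A coupling is determined by its mass $J$ at $(x,y)$. Suppose that $S$ has $J=\lambda$ and that its other three masses are at least $\lambda$. For a set $A$, let $E$ be the symmetric difference of the events $\{X_{1/2}\in A\}$ and $\{X_0=x,X_1=y\}$. Suppose that $\Pi(C)(E)\le\rho$ for all couplings $C$.

The laws $\Pi^{(i)}$ and $M^{(i)}$ agree at time $1/2$, and $H^2\le D$ gives $M^{(i)}(E)\le2\Pi^{(i+1)}(E)+2\zeta_i$. Hence
$$|J_i-J_{i-1}|\le\Pi^{(i)}(E)+M^{(i)}(E)\le3\rho+2\zeta_i .$$
Start from $J_0=33\lambda/32$. Bounding $D$ by the $\chi^2$ divergence gives $\sum_i\zeta_i\le\Delta_0\le\lambda/256$. For $n\le\lambda/(384\rho)$ it follows that $J_n\ge65\lambda/64$, and so
$$\Delta_n\ge(\sqrt{J_n}-\sqrt\lambda)^2\ge\lambda/20000 .$$

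**No uniform geometric rate on the line.** Take $x=y=\ell>0$ and $\lambda=1/(3+e^{\ell^2})$, and let $\Gamma=\Upsilon$ give mass $2\lambda$ to $\ell$. By (2), $S$ has mass $1-3\lambda$ at $(0,0)$ and mass $\lambda$ at each other pair. For $A=(3\ell/4,\infty)$, Gaussian tail bounds allow $\rho=5e^{-9\ell^2/8}$. Given $n$, choose $e^{\ell^2/8}=7680\,n$. Then $\beta\le1$ and $\Delta_n\ge n^{-8}/K$.

**Failure in the plane.** Take $x=(\ell,0)$ and $y=(0,\ell)$ with uniform marginals. Then $S=\Gamma\otimes\Upsilon$, $\lambda=1/4$, and the total variance is $\beta=\ell^2/2$. For $A=(\ell/4,\infty)^2$ we may take $\rho=2e^{-\ell^2/8}$. Thus $\Delta_n\ge1/80000$ for all $n\le e^{\beta/4}/3072$.

### 6.3 Comparison with IPF

On $\{0,\ell\}$ let $\Gamma=(2/3,1/3)$ and $\Upsilon=(1/3,2/3)$, so that $\beta=4\ell^2/9$. Every coupling has off-diagonal mass at least $1/3$.

Start IPF from $R$ with initial law $\Gamma$. Its first iterate has off-diagonal mass at most $3e^{-\ell^2/2}$. As long as this mass is at most $1/12$, all marginal masses are at least $1/4$, so the next step multiplies each entry by less than $3$. For $n\le\beta-3$ the off-diagonal mass thus stays below $1/12$, and by Pinsker's inequality the KL error is at least $1/8$.

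On the line, IPF can therefore need order $\beta$ iterations, whereas IDBM always needs at most a power of $\log\beta$.

## 7. Discussion

On the real line, the IDBM procedure converges at a polynomial rate that is nearly independent of the marginals and of the noise. We have not found the best uniform exponent: Theorem 3 and Section 6.2 place it between $1/2$ and $8$. We also do not know how much of the logarithmic factor is necessary.

Our analysis concerns exact iterations. For nonlinear reference drifts, the constants depend on bounds for the drift measured in units of the noise. Uniformity as $\sigma\to0$ with a fixed nonlinear drift remains open.

## Appendix A. Proofs

Subtracting $(1-t)\mathbb EX_0+t\mathbb EX_1$ from every path preserves regular diffusions, divergences and the form of (1) and (2). The potential $V$ becomes time-dependent, with the same bound. We may thus assume that $\Gamma$ and $\Upsilon$ are centered.

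### Proof of Proposition 1

By (1), $R^{xy}\le KW^{xy}$. By (F2), the drift of $R^{xy}$ is $v_t=(y-X_t)/(1-t)+u_t$ with $\mathbb E\int_0^1u_t^2dt\le K$. The first term has second moment at most $K((y-x)^2+(1-t)^{-1})$. Under $\Pi=\Pi(C)$ we get
$$\mathbb E\int_0^1|v_t|dt<\infty,\qquad\mathbb E\int_0^Tv_t^2dt\le\frac{K(1+\beta)}{1-T}.$$
Fact (F3) yields $M=M(C)$ with the marginals of $\Pi$. Jensen's inequality transfers the second bound to $b$, and (F1) gives uniqueness.

By (2), $S^*$ is a Doob transform of $R$. Its drift $b_S$ in the natural filtration is therefore a function of $(X_t,t)$. It obeys the same bound, so $S^*$ is regular.

Suppose that $D(\Pi\|S^*)=D(C\|S)$ is finite. By (F2), Jensen's inequality and the equality of marginals,
$$\tfrac12\mathbb E_M\int_0^T(b-b_S)^2dt=\tfrac12\mathbb E_\Pi\int_0^T(b-b_S)^2dt\le D(C\|S).$$
By (F1), the left side is the divergence of $M$ from $S^*$ on $[0,T]$. Letting $T\uparrow1$ proves the first inequality.

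For the second, put $C'=M_{0,1}$. The density in (F1) is multiplicative over time intervals, so $M$ is Markov. Data processing for mutual information and (F1) give
$$D(C'\|\Gamma\otimes\Upsilon)\le D\big(M_{0,1/2}\|\Gamma\otimes\mathcal N(0,\tfrac12)\big)\le\tfrac12\mathbb E\int_0^{1/2}b^2dt+\mathbb EX_{1/2}^2\le K(1+\beta).$$
Since $C'$ and $S$ have the same marginals, (2) gives $\mathbb E_{C'}\log s\ge\mathbb E_S\log s-\beta-K\ge-\beta-K$. Subtracting proves the claim. ∎

### Proof of Theorem 2

Assume $\zeta<\infty$, and put
$$\delta=\zeta+1/r,\qquad\varepsilon=\delta^{1/3},\qquad\Pi=\Pi(C).$$
Note that $L\ge1$. As noted above, regular diffusions are Markov.

**Lemma 4 (Exchange of paths).** *Every regular diffusion $M$ from $\Gamma$ to $\Upsilon$ has the following properties.*

*(a) For all $x<x'$ outside a fixed $\Gamma$-null set, the law of $(X_1,X_1')$ under $M_x\otimes M_{x'}$, restricted to the event that the paths meet before time $1$, is symmetric.*

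*(b) For $0<t<1$, both $\mathbb E[X_0\mid X_t]$ and $\mathbb E[X_1\mid X_t]$ are a.s. non-decreasing functions of $X_t$.*

*Proof.* Take two independent solutions and exchange them after their first meeting following a fixed time. The new pair solves the same two-dimensional equation, with the same integral of the squared drift. By (F1) it has the same law. For $\Gamma$-a.e. $x$, the law $M_x$ is a solution to which (F1) applies. This proves (a).

For (b), work under $M\otimes M$ on $\{X_t<X_t'\}$. On the event that the paths meet in $[t,1)$, the exchange fixes $(X_t,X_t')$ and reverses the sign of $X_1'-X_1$. Off this event, $X_1\le X_1'$. Hence $\mathbb E[X_1'-X_1\mid X_t,X_t']\ge0$.

For $X_0$, use the first meeting in $[0,t]$ and follow the exchange by a relabeling of the two paths. This fixes $(X_t,X_t')$ and reverses the sign of $X_0'-X_0$. ∎

The pairs of quantiles $(\Gamma^{-1}(u),\Upsilon^{-1}(u))$, $0<u<1$, form a monotone set. They therefore lie in the graph of $\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$. With $\varphi^*$ its convex conjugate, define
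$$w(x,y)=\varphi(x)+\varphi^*(y)-xy\ge0,\qquad q=e^{-w}Z .$$

**Lemma 5 (Localization).** $\mathbb E_C(w-128L^2)_+\le KL\delta$. *The same bound holds for $S$.*

*Proof.* For $\theta\in\mathbb R$, let $d_\theta(x,y)$ be the distance from $(x,y)$ to the graph of $\partial\varphi$ in the norm $\max(e^{-\theta}|x|,e^\theta|y|)$. We first show that
$$w\le\int_{\mathbb R}d_\theta^2\,d\theta.\tag{4}$$
Suppose that $(x,y)$ lies above the graph; the other case is symmetric. Then $w(x,y)=\int_x^\infty(y-\varphi'(z))_+dz$. This is the area of the set of points above the graph that lie to the right of and below $(x,y)$. Write these points as $(x+\rho e^\theta,y-\rho e^{-\theta})$, with area element $2\rho\,d\rho\,d\theta$. If $\rho>d_\theta$, the point is strictly to the right of and below a point of the graph, so it is not in the set. This gives (4).

Fix $\theta$, define $t$ by $t/(1-t)=e^{2\theta}$, and put
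$$N_\theta=\frac{X_t}{\sqrt{t(1-t)}}-e^{-\theta}X_0-e^\theta X_1 .$$
Under $\Pi$, the law of $N_\theta$ is at most $K$ times the standard normal law. The entropy inequality with $F=(N_\theta^2-4L)_+/4$ gives
$$\mathbb E_M(N_\theta^2-4L)_+\le4\zeta+4\log(1+K/r)\le K\delta.\tag{5}$$

Under $M$, let $\tilde X_j=\mathbb E[X_j\mid X_t]$ for $j=0,1$. Since $X_0$ and $X_1$ are independent given $X_t$,
$$e^{-\theta}(X_0-\tilde X_0)=\mathbb E[N_\theta\mid X_t]-\mathbb E[N_\theta\mid X_0,X_t].$$
Let $\Phi(u)=(u^2/4-4L)_+$. Jensen's inequality and (5) give
$$\mathbb E\Phi\big(e^{-\theta}(X_0-\tilde X_0)\big)\le\mathbb E\Phi(2N_\theta)\le K\delta .$$
The same holds for $e^\theta(X_1-\tilde X_1)$.

Let $U$ be the distribution function of $X_t$ evaluated at $X_t$, which is uniform. Put $X_0^*=\Gamma^{-1}(U)$ and $X_1^*=\Upsilon^{-1}(U)$. By Lemma 4(b), $(X_j^*,\tilde X_j)$ is a quantile coupling. By (F4), the last two bounds persist with $X_j^*$ in place of $X_j$. The point $(X_0^*,X_1^*)$ lies on the graph, so $d_\theta(X_0,X_1)$ is at most twice the largest absolute value of these four scaled differences. Hence
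$$\mathbb E_C(d_\theta^2-64L)_+=16\,\mathbb E_C\Phi(d_\theta/2)\le K\delta .$$

We use this for $|\theta|\le L$. For $\theta>L$, couple $X_1$ by quantiles with a variable $X'\sim\Gamma$. Then $d_\theta\le e^{-\theta}|X_0-X'|$, so $\mathbb Ed_\theta^2\le4\beta e^{-2\theta}$. The case $\theta<-L$ is symmetric. These two ranges contribute at most $4\beta/r^2\le4\delta$ to the expectation of (4), which proves the bound for $C$.

For $S$, apply the same argument to $S^*$, whose bridge defect is zero. ∎

In particular, $\varphi\in L^1(\Gamma)$ and $\varphi^*\in L^1(\Upsilon)$.

**Lemma 6 (Information density).** *$C$ has a density $c$ with respect to $\Gamma\otimes\Upsilon$. For every Borel set $E\subset\mathbb R^2$,*
$$\int_E\log c\,dC\le K\big(\delta+L\,C(E)\big).$$

*Proof.* Since $M\ll\Pi$, the variable $X_{1/2}$ has a conditional density $k(z\mid x,y)$ under $M$. Let $m_0(z\mid x)$, $m_1(z\mid y)$ and $m(z)$ be its densities given $X_0$, given $X_1$, and unconditionally. By the Markov property, $c$ exists and $ck=m_0m_1/m$. With $\psi$ the density of $\mathcal N(0,r^2)$, we have $M$-a.s.
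$$\log c=\log\frac{m_0}k+\log\frac{m_1}k+\log\frac\psi m+\log\frac k\psi .$$
The first three ratios have $M$-expectation at most $1$. As $\log u\le L+u/r$, each contributes at most $L\,C(E)+1/r$.

The midpoint density of $R^{xy}$ is at most $K$, and $\log(1/\psi(z))\le L+1+z^2/r^2$. By data processing for the bridges, the last term contributes at most $\zeta+KL\,C(E)+\mathbb E_MX_{1/2}^2/r^2$. Finally, (5) gives $\mathbb E_MX_{1/2}^2\le K(\beta+L+\delta)$, so $\mathbb E_MX_{1/2}^2/r^2\le K\delta$. ∎

Call $\gamma$ *factorized* if $\gamma(x,y)=e^{a(x)+b(y)}q(x,y)$ with $a\in L^1(\Gamma)$ and $b\in L^1(\Upsilon)$. By (2), $\log(\gamma/s)$ is then a sum of integrable functions of one variable. It has the same integral under $C$ and $S$, and so
$$D(C\|S)=\mathbb E_C\log(c/\gamma)+\mathbb E_S\log(\gamma/s).\tag{6}$$

For $\gamma=q\le K$, the second term is at most $K$ by Jensen's inequality. Lemmas 5 and 6 then give $D(C\|S)\le K(L^2+L\delta)$. This proves the theorem when $L^3\varepsilon$ exceeds any fixed positive constant. **From now on we assume that $L^3\varepsilon$ is below a sufficiently small constant**, depending only on the bounds for $\mu_R$ and $\mu_R'$.

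Put $B=256L^2$. Define the compact *band* $\mathcal B=\{(x,y)\in[-r,r]^2:w(x,y)\le B\}$, with sections $\mathcal B_x$. Lemma 5 and Chebyshev's inequality give
$$\int_{\mathcal B^c}(1+w)\,d(C+S)\le KL^2\delta\le K\varepsilon^2.\tag{7}$$

For an interval $I$, let $Y_I$ be the union of the $\mathcal B_x$ over $x$ in the closure of $I$. A *strip* is a maximal dyadic subinterval $I$ of $[-r,r]$ with $|I|\operatorname{diam}Y_I\le1$. The strips partition $[-r,r]$. Since $\operatorname{diam}Y_I\le2r$, each has length at least $1/(4r)$. So there are at most $8r^2$ strips, of at most $KL$ different lengths.

**Lemma 7 (Few strips interact).** *For every $y$ and every $u\ge B$, the interval $\mathcal J=\{x:w(x,y)\le u\}$ meets the closures of at most $KLu$ strips.*

*Proof.* Suppose that $[x-h,x+h]\subset\mathcal J$ and $w(x,y')\le B$. Then
$$0\le w(x\pm h,y')=w(x\pm h,y)-w(x,y)+w(x,y')\mp h(y'-y),$$
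so $|y'-y|\le2u/h$. Let $I$ be a dyadic interval whose closed $4u|I|$-neighborhood lies in $\mathcal J$. Then $|I|\operatorname{diam}Y_I\le1$, so the children of $I$ are not strips.

Consequently, if the closure of a strip meets $\mathcal J$, then its parent $I$ is within $4u|I|$ of an endpoint of $\mathcal J$. There are at most $Ku$ such strips of each length. ∎

Let $\Lambda\le KL^3$ be the resulting bound for $u=B$. From now on, $y$ ranges over $\operatorname{supp}\Upsilon\cap\{\varphi^*<\infty\}$, a set of full measure.

Discard a $\Gamma$-null set of points $x$, so that Lemma 4(a) holds for both $M$ and $S^*$, and so that $c(x,\cdot)$ and $s(x,\cdot)$ are the densities of $X_1$ under $M_x$ and $S^*_x$. Call a remaining point $x$ *good* if
$$D(M_x\|\Pi_x)\le\varepsilon^2\quad\text{and}\quad M_x(X_1\notin\mathcal B_x)\le\varepsilon .$$
All other points are *bad*. By Markov's inequality and (7), the bad points have $\Gamma$-measure at most $K\varepsilon$.

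**Lemma 8 (Two conditional laws).** *Let $x<x'$ be good, and put $\varrho=q(x',\cdot)/q(x,\cdot)$. Then $\varrho$ is non-decreasing. There is $\kappa=\kappa(x,x')\in[-2B,2B]$, measurable in $(x,x')$, such that*
$$\int\big|\min(1,e^\kappa\varrho)\,c(x,\cdot)-\min(1,e^{-\kappa}/\varrho)\,c(x',\cdot)\big|\,d\Upsilon\le K\varepsilon.\tag{8}$$

*Proof.* For $P\in\{M,S^*,\Pi\}$, let $Q_P$ be the law of $(X_1,X_1')$ under $P_x\otimes P_{x'}$, restricted to the event that the paths meet before time $1$. By Lemma 4(a), $Q_M$ and $Q_{S^*}$ are symmetric.

Paths ending at $y>y'$ must meet. So $Q_{S^*}$ has density $s(x,y)s(x',y')$ on $\{y>y'\}$. By symmetry its density on $\{y<y'\}$ is $s(x,y')s(x',y)$, and this cannot exceed $s(x,y)s(x',y')$. Thus $\varrho(y)\le\varrho(y')$ for almost all $y<y'$, and by continuity for all of them.

Now $\Pi_x$ has density $(c/s)(x,X_1)$ with respect to $S^*_x$. Off the diagonal, $Q_\Pi$ therefore has density
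$$c(x,y)\,c(x',y')\min\big(1,\varrho(y)/\varrho(y')\big).$$
Data processing gives $H^2(Q_\Pi,Q_M)\le2\varepsilon^2$. Hence the squared Hellinger distance between $Q_\Pi$ and its transpose is at most $8\varepsilon^2$.

For $\kappa\in\mathbb R$, let $f=\min(1,e^\kappa\varrho)c(x,\cdot)$ and $f'=\min(1,e^{-\kappa}/\varrho)c(x',\cdot)$. The weight
$$\frac{\min(1,e^\kappa\varrho(y))\,\min(1,e^{-\kappa}/\varrho(y'))}{\min(1,\varrho(y)/\varrho(y'))}$$
is symmetric in $(y,y')$ and at most $1$. Multiply $Q_\Pi$ and its transpose by it. Since $f\otimes f'$ and $f'\otimes f$ agree on the diagonal, we obtain
$$2\Big(\int f\int f'-\Big(\int\sqrt{ff'}\Big)^2\Big)=H^2(f\otimes f',f'\otimes f)\le8\varepsilon^2,$$
with all integrals taken against $\Upsilon$.

The difference $\int f-\int f'$ is continuous and non-decreasing in $\kappa$, with limits $-1$ and $1$. Let $\kappa_0$ be its least zero. At $\kappa_0$, the Cauchy-Schwarz inequality gives
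$$\Big(\int|f-f'|\Big)^2\le\int(\sqrt f-\sqrt{f'})^2\int(\sqrt f+\sqrt{f'})^2=4\Big(\int f\int f'-\Big(\int\sqrt{ff'}\Big)^2\Big)\le16\varepsilon^2 .$$

Let $\kappa$ be the point of $[-2B,2B]$ nearest to $\kappa_0$. If $\kappa=\kappa_0$, we are done. If $\kappa_0<-2B$, then at $\kappa=-2B$ we have $e^\kappa\varrho\le Ke^{-B}$ on $\mathcal B_x$. Hence $\int f'\le\int f\le Ke^{-B}+\varepsilon\le K\varepsilon$, which gives (8). The case $\kappa_0>2B$ is symmetric. ∎

With $\kappa(x',x)=-\kappa(x,x')$ and $\kappa(x,x)=0$, the bound (8) holds for good points in any order.

**Lemma 9 (Gluing).** *There are a factorized $\gamma$ and a function $\Sigma(y)\ge1$ with $\int\Sigma\,d\Upsilon\le Kr^2$ such that*
$$\int_{\mathcal B}|c-\gamma|\,d(\Gamma\otimes\Upsilon)\le KL^3\varepsilon,\tag{9}$$
$$-KL^3(L^2+w)\le\log\gamma\le KL^3(L^2+w)+\log\Sigma.\tag{10}$$

*Proof.* Let $I_1,\dots,I_J$ be the strips that contain a good point, from left to right. Choose a good $x_k\in I_k$ and write $Y_k=Y_{I_k}$. Define
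$$a_1=0,\qquad a_{k+1}=a_k+\kappa(x_k,x_{k+1}),\qquad e_k=e^{a_k}q(x_k,\cdot),\qquad g_k=c(x_k,\cdot)/e_k .$$
Put $h_k=\min(e_k,e_{k+1})|g_k-g_{k+1}|$. Then (8) says that $\int h_k\,d\Upsilon\le K_1\varepsilon$ for a constant $K_1$. By our standing assumption, $4K_1\Lambda\varepsilon<1/4$.

*Step 1: chains of length at most $\Lambda$.* We claim that
$$e_l\ge\tfrac14\min(e_j,e_k)\qquad\text{for }j\le l\le k\le j+\Lambda.\tag{11}$$
By telescoping, (11) for a pair $(j,k)$ implies
$$\min(e_j,e_k)|g_j-g_k|\le4\sum_{j\le l<k}h_l.\tag{12}$$

We prove (11) by induction on $k-j$. Suppose that it fails at $y_0$, so that $j<l<k$. By the monotonicity in Lemma 8, $e_k>4e_l$ on $\{y\ge y_0\}$ and $e_j>4e_l$ on $\{y\le y_0\}$. The probability density $e_lg_l$ gives mass at least $1/2$ to one of these sets, say the first. Applying (12) to the shorter pair $(l,k)$ gives
$$\tfrac12\le\int_{y\ge y_0}e_lg_l\,d\Upsilon\le\int_{y\ge y_0}e_lg_k\,d\Upsilon+4K_1\Lambda\varepsilon\le\tfrac14+4K_1\Lambda\varepsilon<\tfrac12 .$$
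This is a contradiction. The other case uses the pair $(j,l)$ in the same way.

*Step 2: a common function of $y$.* Put $g(y)=g_k(y)$, where $k$ is the first maximizer of $e_k(y)$ among the indices with $y\in Y_k$. Put $g(y)=0$ if there is no such index. If $y\in Y_j\cap Y_k$, then $|j-k|\le\Lambda$ by Lemma 7. On $Y_j$, (12) therefore gives $e_j|g_j-g|\le4\sum_{|l-j|\le\Lambda}h_l$. Thus
$$\int_{Y_j}|c(x_j,\cdot)-e_jg|\,d\Upsilon\le K\Lambda\varepsilon.\tag{13}$$

*Step 3: the other good points.* For a good $x\in I_j$, put $a(x)=a_j+\kappa(x_j,x)$ and $\omega=e^{a(x)}q(x,\cdot)/e_j$. Since $|I_j|\operatorname{diam}Y_j\le1$ and $|\log Z|\le K$, the function $\omega$ varies by at most a factor $K$ on $Y_j$.

Both $c(x,\cdot)$ and $c(x_j,\cdot)$ give mass at least $1-\varepsilon$ to $Y_j$. So (8) excludes both $\omega\le1/2$ throughout $Y_j$ and $\omega\ge2$ throughout $Y_j$. Hence $1/K\le\omega\le K$ there. Dividing the integrand of (8) by $\min(1,1/\omega)$ gives $\int_{Y_j}|c(x,\cdot)-\omega c(x_j,\cdot)|\,d\Upsilon\le K\varepsilon$. With (13) and $\mathcal B_x\subset Y_j$, we get
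$$\int_{\mathcal B_x}|c(x,\cdot)-e^{a(x)}g\,q(x,\cdot)|\,d\Upsilon\le K\Lambda\varepsilon.\tag{14}$$

*Step 4: extension to all points.* Let $\bar a$ be the step function on $\mathbb R$ that equals $a_k$ on $I_k$ and jumps only at the left endpoints of $I_2,\dots,I_J$. Its jumps are at most $2B$ in size. Put $\bar b(y)=-\min\{\bar a(x):w(x,y)\le B\}$; this set is nonempty because $\inf_xw(x,y)=0$. Lemma 7 with $u=B+w(x,y)$ gives
$$|\bar a(x)+\bar b(y)|\le KL^3(L^2+w(x,y)).\tag{15}$$
Choose $\Theta=KL^5$, with $K$ large, so that $\Theta\ge4B$, $|\bar a+\bar b|\le\Theta$ on $\mathcal B$, and $|a_k+\bar b|\le\Theta$ on $Y_k$.

If $y\in Y_k$, pick $x$ in the closure of $I_k$ with $(x,y)\in\mathcal B$, and pick $y'\in\mathcal B_{x_k}$. Then
$$w(x_k,y)\le w(x,y)+w(x_k,y')+|x-x_k||y-y'|\le2B+1 .$$
Let $\Sigma=1+\sum_kc(x_k,\cdot)$, so that $\int\Sigma\,d\Upsilon\le1+8r^2$. The last bound shows that $g\le\Sigma e^{\bar b+2\Theta}$.

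Put $a(x)=\bar a(x)-4\Theta$ for bad $x$, and define
$$\gamma(x,y)=e^{a(x)}\big(g(y)+e^{\bar b(y)-2\Theta}\big)q(x,y).$$
The functions $a$ and $\bar b$ are bounded and $\log\Sigma$ is integrable, so $\gamma$ is factorized. The bound (10) follows from (15) and $|a-\bar a|\le4\Theta$.

It remains to prove (9). For good $x$, the added term changes $\gamma$ on $\mathcal B$ by at most $Ke^{2B-\Theta}\le K\varepsilon$, and (14) applies. On the part of $\mathcal B$ with $x$ bad, $\gamma$ has integral at most $Kr^2e^{-\Theta}\le K\varepsilon$, and $c$ has integral at most $K\varepsilon$. ∎

We now insert this $\gamma$ into (6). Let $E=\mathcal B^c\cup\{c>2\gamma\}$. By (7) and (9), $C(E)\le KL^3\varepsilon$. Off $E$ we have $c\log(c/\gamma)\le2|c-\gamma|$. On $E$ we use Lemma 6 and (10). This gives
$$\mathbb E_C\log\frac c\gamma\le KL^3\varepsilon+K\delta+KL^5C(E)+KL^3\int_{\mathcal B^c}w\,dC\le KL^8\varepsilon .$$

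For the second term of (6), the inequality $s\log(\gamma/s)\le\gamma-s$ gives
$$\int_{\mathcal B}\log\frac\gamma s\,dS\le C(\mathcal B)+KL^3\varepsilon-S(\mathcal B)\le KL^3\varepsilon .$$
Off the band, (10) gives $\log(\gamma/s)\le KL^5(1+w)+3L+\Sigma/(r^3s)$. By (7), the $S$-integral of this over $\mathcal B^c$ is at most $KL^5\varepsilon^2+K/r$.

Adding the three bounds gives $D(C\|S)\le KL^8\varepsilon$, which proves Theorem 2. ∎

### Proof of Theorem 3

The first two relations follow from (3) and the chain rule. For $n=1$, the bound on $\Delta_n$ follows from Proposition 1, so let $n\ge2$.

Apply Theorem 2 to each $M^{(i)}$ with $r=(2+n+\beta)^2$. There is a constant $K_2\ge1$ such that the numbers $z_i=\Delta_i-K_2L^8n^{-2/3}$ satisfy
$$z_i\le K_2\big(L^8\zeta_i^{1/3}+L\zeta_i\big),\qquad\zeta_i\le z_{i-1}-z_i\qquad(2\le i\le n).$$
We may assume that $z_n>0$, so that $z_1\ge\dots\ge z_n>0$.

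Call step $i$ *fast* if $z_{i-1}\ge(1+\frac1{2K_2L})z_i$. At any other step, $z_{i-1}\le2z_i$ and $K_2L\zeta_i\le z_i/2$. Then $z_i\le2K_2L^8\zeta_i^{1/3}$, and
$$\frac1{z_i^2}-\frac1{z_{i-1}^2}\ge\frac{z_{i-1}-z_i}{z_i^2z_{i-1}}\ge\frac{\zeta_i}{2z_i^3}\ge\frac1{16K_2^3L^{24}} .$$

If at least half of the $n-1$ steps are fast, then $z_n\le\Delta_1e^{-n/(KL)}$, and $\Delta_1\le K(1+\beta)$ by Proposition 1. Otherwise, summing the last display over the other steps gives $z_n\le KL^{12}/\sqrt n$. ∎
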